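# Lazier Than Grover: Quantum SDP Solving with Sampled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a quantum solver for semidefinite programs pay in precision for its square-root speedup? For $m$ constraints of dimension $n$ and accuracy $\varepsilon$, the best bound we know of is $\tilde O(\sqrt m\,\varepsilon^{-4}+\sqrt n\,\varepsilon^{-5})$ queries. We give an algorithm, Stochastic-SDP, that makes
$$\tilde O(\sqrt m\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-4})$$
queries and returns either an approximately feasible point or a certificate of infeasibility. We also prove that $\Omega(\sqrt m\,\varepsilon^{-2})$ queries are necessary. Up to logarithms, this settles the query complexity for programs with many constraints. The algorithm takes its main idea from Stochastic-Greedy for submodular maximization: a method that runs for $k$ rounds should inspect only about a $1/k$ fraction of the candidates in each.

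## 1 Introduction

Semidefinite programming is one of the few broad classes of optimization problems for which quantum algorithms run in time sublinear in the dimensions. Their weakness is a high power of the inverse accuracy, and lowering that power has been a goal since the first such solvers.

These solvers reduce optimization to a feasibility problem. We are given real symmetric $n\times n$ matrices $A_1,\dots,A_m$ with $\|A_j\|\le1$, and must return one of the following:

- **(P)** a density matrix $\rho$ with $\operatorname{tr}(A_j\rho)\le\varepsilon$ for all $j$;
- **(D)** a probability vector $y$ with $\sum_jy_jA_j\succ0$, which proves that no density matrix has $\operatorname{tr}(A_j\rho)\le0$ for all $j$.

We use the standard block-encoding model. A *query* is a controlled use of $\sum_j|j\rangle\langle j|\otimes U_j$ or its inverse, where $U_j$ is a unitary with top-left block $A_j$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $n$, $1/\varepsilon$ and the inverse failure probability.

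The usual method maintains a Gibbs state $\rho(H)=e^{-H}/\operatorname{tr}e^{-H}$. In each of $k=\tilde O(\varepsilon^{-2})$ rounds, it prepares $\tilde O(\varepsilon^{-2})$ fresh copies of this state, searches all $m$ constraints for a violated one, and adds a small multiple of that constraint to $H$. Like the classical greedy algorithm, it scans the whole input $k$ times in order to choose $k$ items.

Mirzasoleiman et al. (2015) removed this waste from greedy submodular maximization by choosing each item from a small random sample. We do the same for the choice of constraints. We also show that the copies of the Gibbs state can be kept for about $1/\varepsilon$ rounds.

## 2 Related Work

**Quantum Solvers:** The first quantum SDP solvers, by Brandão and Svore (2017) and van Apeldoorn et al. (2017), built on matrix multiplicative weights (Arora and Kale 2007) and scaled as $\sqrt{mn}$. Brandão et al. (2019) accelerated the quantum OR lemma of Harrow, Lin and Montanaro (2017), which led to the scaling $\sqrt m+\sqrt n$. The closest work is van Apeldoorn and Gilyén (2019a), whose bound is $\tilde O(\sqrt m\,\varepsilon^{-4}+\sqrt n\,\varepsilon^{-5})$.

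Diagonal instances are zero-sum games. For them, van Apeldoorn and Gilyén (2019b) obtained $\tilde O(\sqrt{m+n}\,\varepsilon^{-3})$. Bouland et al. (2023) improved this to $\tilde O(\sqrt{m+n}\,\varepsilon^{-2.5}+\varepsilon^{-3})$; see also Gao et al. (2023). Those methods store classical samples of the primal iterate, which do not suffice when the constraints fail to commute.

**Reusing States:** Making many measurements on one collection of copies is the subject of shadow tomography and threshold search (Aaronson and Rothblum 2019; Bădescu and O'Donnell 2021; Sinha 2024). Our analysis uses the fact that a commutator of real symmetric matrices has mean zero in a real state. This is a form of back-action evasion (Tsang and Caves 2012). We also count excitations above a product state, as in mean-field theory (Pickl 2011).

**Our Approach:** In submodular maximization, it is enough that a sample contains a random member of the optimum. A feasible point must satisfy *every* constraint, so uniform sampling is not enough here. We therefore raise a constraint's sampling rate whenever it is found violated, in the spirit of Clarkson (1995). We also use larger samples for larger violations, which are cheaper to recognize. Sampling at several scales appears in the memory-bounded learning algorithms of Peng and Rubinstein (2023).

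## 3 Stochastic-SDP Algorithm

We first describe the outer loop, treating the search for a violated constraint as a subroutine. We then explain how that search reuses its quantum states.

### Random Sampling

Assume that $m,n\ge2$ and that $\varepsilon\le1/2$ is a power of $1/2$. Let $\delta$ be the allowed failure probability and $C_0$ a large absolute constant. Set
$$\Lambda=\Big\lceil C_0\ln\frac{mn}{\varepsilon\delta}\Big\rceil,\qquad \eta=\frac{\varepsilon}{16},\qquad k=\lfloor\eta^{-2}\ln n\rfloor+1,\qquad T=2k .$$
The *levels* are $\tau=\varepsilon/4,\varepsilon/2,\dots,1/2$, so there are at most $\Lambda$ of them. For the current Gibbs state $\rho$, let
$$V_\tau=\{j:\operatorname{tr}(A_j\rho)>\tau\}.$$
The subroutine $\mathrm{Search}(R,\tau)$ returns either an index from the list $R$ or the symbol $\bot$. A call is *correct* if any returned index lies in $V_{\tau/2}$, and $\bot$ is returned only when $R$ misses $V_\tau$.

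Lists are drawn from an array of $N$ cells, where $N$ is the least power of two with $N\ge m+\Lambda^2T$. Initially each constraint occupies one cell. The other cells are blank and stand for $A_0=0$.

Let $s_0$ be the least power of two with $s_0\ge4\Lambda^3N/T$. A list at level $\tau$ consists of $s_\tau=4s_0\tau/\varepsilon$ uniform, pairwise independent cells. It is specified by a random affine map over $\mathbb F_2$ and is never written out.

> **Algorithm 1: Stochastic-SDP**
>
> Set $H\leftarrow0$. For $t=1,\dots,T$:
> 1. Let $\rho_t=\rho(H)$.
> 2. For each level $\tau$, draw $\Lambda$ independent lists $R$ and call $\mathrm{Search}(R,\tau)$ on each.
> 3. If every call returned $\bot$, call the round *quiet*. Otherwise write each returned index into a blank cell, choose one returned index $j$, and update $H\leftarrow H+\eta A_j$.
> 4. If $k$ updates have been made, return the empirical distribution of their indices.
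>
> Return the average of $\rho_t$ over the quiet rounds.

The last output has a short classical description, namely the chosen indices and the quiet rounds.

**Theorem 1.** *With probability at least $1-\delta$, Stochastic-SDP returns a valid answer of type (P) or (D). It prepares $\tilde O(\varepsilon^{-3})$ Gibbs states and makes $\tilde O(\sqrt m\,\varepsilon^{-2}+\varepsilon^{-3})$ further queries. In total it makes $\tilde O(\sqrt m\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-4})$ queries.*

A call will cost $\tilde O(\sqrt{s_\tau}/\tau)\le\tilde O(\sqrt{N/T}/\varepsilon)$ queries, so all calls together cost $\tilde O(\sqrt{NT}/\varepsilon)$. Sampling saves one factor of $1/\varepsilon$ in the $\sqrt m$ term. A second factor comes from querying an average over the copies instead of testing each copy separately. The proof is in the appendix.

### Random Sampling with Reused States

Divide the rounds into *phases* of length $1/\eta$. A phase contains at most $\lambda:=\Lambda^2/\eta$ calls. During a phase we keep registers $c=1,2,\dots$, each prepared in a Gibbs state $\omega_c$ and given a signed weight $w_c$. We arrange that $\sum_cw_c\omega_c$ is close to $\rho_t$.

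Put $W=25\Lambda^3$ and $w=c_0/(W\lambda^2)$, where $c_0$ is a small absolute constant. To *store* $b\omega$ with $b\ne0$, prepare $\lceil|b|/w\rceil$ copies of $\omega$ and divide the weight $b$ equally among them.

At the start of a phase, discard all registers and store $\rho(H)$. When $H$ is replaced by $H+\eta A_j$, store only the change, in the form
$$b_a\,\rho(H+z_aA_j),\qquad b_a=\ell_a(\eta)-\ell_a(0),\qquad a=0,\dots,\Lambda. \tag{1}$$
Here $z_0,\dots,z_\Lambda$ are the Chebyshev nodes of $[-1/6,1/6]$, and the $\ell_a$ are their Lagrange polynomials.

Let $A_j^{(c)}$ denote $A_j$ acting on register $c$, and define
$$X_j=\sum_cw_cA_j^{(c)},\qquad \mu_j=\sum_cw_c\operatorname{tr}(A_j\omega_c),\qquad \sigma(x)=\frac1{1+e^{-x}} .$$
For a list $R=(j_1,\dots,j_s)$ at level $\tau$, put
$$L_v=\sigma\Big(\frac{16\Lambda}{\tau}\big(X_{j_v}-\tfrac34\tau\big)\Big),\qquad Z=\sum_{v=1}^sL_v^2 .$$

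**The search.** We run the continuous measurement with jump operators $L_v$. Starting from a vector $\psi$, the unnormalized state after time $t$ without a click is $\psi_t=e^{-tZ/2}\psi$. Position $v$ clicks first at time $t$ with probability density $\|L_v\psi_t\|^2$, leaving the unnormalized state $L_v\psi_t$.

The search returns $j_v$ at the first click. It returns $\bot$ if an independent rate-one Poisson timer rings $5\Lambda$ times before any click. In both cases the registers are kept for the next call.

## 4 Comparison and Optimality

Our results are theoretical, so we compare proved bounds. Logarithmic factors are omitted.

| | Search queries | Gibbs states | Total queries |
|---|---|---|---|
| van Apeldoorn and Gilyén (2019a) | $\sqrt m\,\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\sqrt m\,\varepsilon^{-4}+\sqrt n\,\varepsilon^{-5}$ |
| Stochastic-SDP | $\sqrt m\,\varepsilon^{-2}+\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\sqrt m\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-4}$ |

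**General programs.** Consider an SDP whose matrices have norm at most one, with primal trace bound $P$ and an optimal dual solution of $\ell_1$ norm at most $r$. The standard reduction (van Apeldoorn and Gilyén 2019a) finds its optimum within $\alpha$ by binary search over feasibility problems with $1/\varepsilon=O(\gamma)$, where $\gamma=Pr/\alpha$. Theorem 1 lowers the cost from $\tilde O(\sqrt m\,\gamma^4+\sqrt n\,\gamma^5)$ to $\tilde O(\sqrt m\,\gamma^2+\sqrt n\,\gamma^4)$.

With sparse access, both bounds are multiplied by the row sparsity. Complex Hermitian inputs reduce to real ones of twice the dimension whenever their conjugates can also be queried, as is the case with sparse access.

**Gates.** We count queries. If all memory, including the stored registers, can be addressed in superposition, our circuits use polylogarithmically many gates per query. Otherwise addressing costs a further factor $\tilde O(\varepsilon^{-2})$ in gates.

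**Many constraints.** The first term of Theorem 1 is optimal up to logarithms.

**Theorem 2.** *Let $\varepsilon\le1/16$ and $m,n\ge\varepsilon^{-2}$. Every algorithm that returns a valid answer of type (P) or (D) with probability at least $2/3$ makes $\Omega(\sqrt m\,\varepsilon^{-2})$ queries in the worst case.*

Hence the query complexity is $\tilde\Theta(\sqrt m\,\varepsilon^{-2})$ whenever $n\ge\varepsilon^{-2}$ and $m\ge n\varepsilon^{-4}$.

## 5 Conclusion

Searching only a random fraction of the constraints in each round gives a quantum SDP solver whose $\sqrt m$ term has the optimal power of $1/\varepsilon$. Reusing the stored states also removes one power from the $\sqrt n$ term. We have not shown that the $\sqrt n$ term is optimal. Our lower bound concerns solvers that return a certificate, and it does not cover estimating the optimal value alone.

## Appendix, Analysis

We first analyze exact Gibbs states and the exact measurement, and then implement them. We write $\operatorname{Re}Q=(Q+Q^\dagger)/2$.

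### Sampling

**Lemma 3.** *If all calls are answered correctly, even by an adaptive adversary, then Algorithm 1 returns a valid answer with probability at least $1-\delta/3$.*

*Proof.* Every returned index satisfies $\operatorname{tr}(A_j\rho_t)>\varepsilon/8=2\eta$. By the Golden–Thompson inequality,
$$\operatorname{tr}e^{-H-\eta A_j}\le\big(1-\eta\operatorname{tr}(A_j\rho_t)+\eta^2\big)\operatorname{tr}e^{-H}\le e^{-\eta^2}\operatorname{tr}e^{-H}.$$
After $k$ updates, $\operatorname{tr}e^{-H}\le ne^{-k\eta^2}<1$. Then $H\succ0$, so an answer of type (D) is valid. If there are fewer than $k$ updates, at least $T/2$ rounds are quiet.

Fix a level $\tau\ge\varepsilon/2$. Call a round *crowded* if, at its start, members of $V_{\tau/2}$ occupy more than $N/(2s_\tau)$ cells.

In a crowded round, the number of entries of a level-$\tau/2$ list that lie in $V_{\tau/2}$ has mean $x>1/4$ and second moment at most $x+x^2$. It is therefore positive with probability at least $1/5$. So the round is quiet with probability at most $e^{-\Lambda/5}$.

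Now consider an uncrowded round in which $j\in V_\tau$ occupies $u$ cells. Let $p=s_\tau/(2N)$. By pairwise independence, the probability that the first level-$\tau$ list has exactly one entry in $V_{\tau/2}$, and that this entry is $j$, is at least
$$s_\tau\cdot\frac uN\cdot\Big(1-\frac12\Big)=pu .$$
In that event a correct call returns $j$, which gains a cell.

Except with probability $e^{-\Lambda}$, at most $\lceil\Lambda/(pu)\rceil\le2\Lambda/(pu)$ such rounds therefore begin with $j$ in exactly $u$ cells. Take a union bound over rounds, levels, $j$ and $u\le N$. With probability at least $1-\delta/3$, no quiet round is crowded, and for all $j$ and $\tau\ge\varepsilon/2$,
$$\#\{\text{quiet rounds with }j\in V_\tau\}\le\frac{2\Lambda(1+\ln N)}p\le\frac{4\Lambda^2N}{s_\tau}\le\frac{\varepsilon T}{4\Lambda\tau}.$$
Finally,
$$\operatorname{tr}(A_j\rho_t)\le\frac\varepsilon2+\sum_{\tau\ge\varepsilon/2}\tau\,\mathbf 1[j\in V_\tau].$$
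There are at most $\Lambda$ levels and at least $T/2$ quiet rounds, so the average over quiet rounds is at most $\varepsilon$. ∎

### The stored states

**Lemma 4.** *Throughout a phase, $\sum_c|w_c|\le W$ and $|\mu_j-\operatorname{tr}(A_j\rho_t)|\le\varepsilon/32$ for all $j$. A phase uses $\tilde O(\varepsilon^{-2})$ registers.*

*Proof.* For complex $z$, the Dyson expansion and Hölder's inequality give
$$\|e^{-H-zA_j}-e^{-H}\|_1\le(e^{|z|}-1)\operatorname{tr}e^{-H}.$$
So $z\mapsto\rho(H+zA_j)$ is analytic on $|z|\le1/3$, with trace norm at most $3$. By Cauchy's estimates, its Taylor polynomial of degree $\Lambda$ has error at most $3\cdot2^{-\Lambda}$ on $[-1/6,1/6]$.

On this interval the Chebyshev Lagrange polynomials satisfy $|\ell_a|\le2$. Markov's polynomial inequality then gives $|b_a|\le12\Lambda^2\eta$. Interpolation is exact on the Taylor polynomial, so the terms in (1) sum to $\rho(H+\eta A_j)-\rho(H)$ with trace-norm error at most $3\cdot2^{-\Lambda}(2+\sum_a|b_a|)$.

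Summing over at most $1/\eta$ updates proves the first two claims. The number of registers is at most $W/w+1+(\Lambda+1)/\eta$. ∎

### The disturbance caused by a click

Fix a phase. Each $\omega_c$ is a real matrix, so for the analysis we may purify it by a real unit vector $\varphi_c$. Define
$$\Pi_c=I-\varphi_c\varphi_c^{\mathsf T},\qquad \nu_c=\lambda|w_c|,\qquad D=\sum_c\nu_c\Pi_c,\qquad \xi=\sum_c\nu_c^3 .$$
Lemma 4 and $|w_c|\le w$ give
$$\sum_c\nu_c^2\le c_0,\qquad \xi\le\frac{c_0^2}{\lambda W},\qquad \|D\|\le\lambda W. \tag{2}$$
Fix an index $i$ and a sign, and let $Y=\pm\lambda(X_i-\mu_i)$. After $h\le\lambda$ clicks we use the potential
$$\Omega_h=e^{-h/\lambda}G_h^\dagger G_h,\qquad G_h=e^{(1-h/\lambda)D/2}\,e^{Y/2}.$$
Note that $\Omega_h\succeq e^{-1}e^Y$.

**Lemma 5.** *If $c_0$ is small enough and $h<\lambda$, then every jump operator $L$ satisfies*
$$L\,\Omega_{h+1}L\preceq\operatorname{Re}(\Omega_hL^2).$$

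*Proof.* All implied constants in this proof are absolute. Write $G=G_h$ and $B=GLG^{-1}$. Since $G_{h+1}=e^{-D/(2\lambda)}G$, the claim is equivalent to
$$B^\dagger e^{-(D+I)/\lambda}B\preceq\operatorname{Re}(B^2).$$
We will write $B^\dagger=QB$. Then $\operatorname{Re}(B^2)=B^\dagger(\operatorname{Re}Q)B$, so it suffices to prove
$$\operatorname{Re}Q\succeq e^{-(D+I)/\lambda}. \tag{3}$$

*Step 1: a formula for $Q$.* We have $L=\sigma(X)$, where $X$ is a scalar plus real symmetric one-register terms of norm at most $\nu_c$. This uses $16\Lambda/\tau\le\lambda$. The operator $G$ is a tensor product of real matrices of the form $I+O(\nu_c)$.

Hence $GXG^{-1}=S+C$, where:

- $S$ is a scalar plus real symmetric one-register terms of norm $O(\nu_c)$;
- $C=\sum_cC_c$ is a sum of real antisymmetric one-register terms with $\|C_c\|=O(\nu_c^2)$.

Terms on different registers commute. So $\|C\|=O(c_0)$ and $\|[S,C]\|=O(\xi)$, and $\|e^{tS}Ce^{-tS}-C\|=O(\xi)$ for $0\le t\le1$.

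The operator $K_\pm(t)=e^{tS}e^{-t(S\pm C)}$ satisfies $K_\pm'=\mp e^{tS}Ce^{-tS}K_\pm$. Comparing it with the unitary $e^{\mp tC}$ by Grönwall's inequality gives $K_\pm(1)=e^{\mp C}+O(\xi)$.

Put $F=I-\sigma(S)$ and $E_\pm=F(K_\pm(1)-I)$. For small $c_0$ we have $\|E_\pm\|\le1/2$. Moreover,
$$I+e^{-(S\pm C)}=\sigma(S)^{-1}(I+E_\pm).$$
The inverses of these two operators are $B$ and $B^\dagger$. Therefore $B^\dagger=QB$ with $Q=(I+E_-)^{-1}(I+E_+)$.

*Step 2: the first-order term cancels.* The function $\sigma'$ is the Fourier transform of a positive measure of mass $1/4$. Hence $\|[F,C]\|\le\frac14\|[S,C]\|=O(\xi)$, and so $\|[F,e^{\pm C}]\|=O(\xi)$ as well.

Let $\Delta=E_+-E_-=-2F\sinh C+O(\xi)$. Then
$$Q=I+\Delta-E_-(I+E_-)^{-1}\Delta .$$
Since $\sinh C$ is anti-Hermitian, $\operatorname{Re}\Delta=-[F,\sinh C]+O(\xi)=O(\xi)$. For a unit vector $\chi$,
$$\|\Delta\chi\|\le2\|C\chi\|+O(\xi),\qquad \|E_-^\dagger\chi\|\le\|CF\chi\|+O(\xi)\le\|C\chi\|+O(\xi).$$
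Together with $\|(I+E_-)^{-1}\|\le2$, these give
$$\operatorname{Re}Q\succeq I-4C^\dagger C-O(\xi)I. \tag{4}$$

*Step 3: bounding $C^\dagger C$.* Because $C_c$ is antisymmetric and $\varphi_c$ is real, $\langle\varphi_c,C_c\varphi_c\rangle=0$. Thus $C_c=C_c\Pi_c+M_c$, where $M_c=\Pi_cC_c(I-\Pi_c)$. By Cauchy–Schwarz,
$$\Big\|\sum_cC_c\Pi_c\chi\Big\|^2\le\Big(\sum_c\frac{\|C_c\|^2}{\nu_c}\Big)\langle\chi,D\chi\rangle=O(\xi)\langle\chi,D\chi\rangle .$$
The same bound holds for $\|\sum_cM_c^\dagger\chi\|^2$, since $M_c^\dagger=M_c^\dagger\Pi_c$. Also,
$$\Big\|\sum_cM_c\chi\Big\|^2=\Big\|\sum_cM_c^\dagger\chi\Big\|^2+\sum_c\langle\chi,[M_c^\dagger,M_c]\chi\rangle,$$
and the last sum is $O(\sum_c\nu_c^4)=O(\xi)$. Hence $C^\dagger C\preceq O(\xi)(D+I)$.

Now (4) gives $\operatorname{Re}Q\succeq I-a\xi(D+I)$ for an absolute constant $a$. By (2), a small $c_0$ ensures both $a\xi(\|D\|+1)\le1/2$ and $2a\xi\le1/\lambda$. The inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ proves (3). ∎

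**Lemma 6.** *With probability at least $1-\delta/3$, all calls are correct.*

*Proof.* Include the click times and timer values in the history, so that the conditional state is pure. During a search, Lemma 5 gives
$$\frac d{dt}\langle\psi_t,\Omega_h\psi_t\rangle\le-\sum_v\langle L_v\psi_t,\Omega_{h+1}L_v\psi_t\rangle\le0. \tag{5}$$
Integrating shows that a search does not increase the expected potential.

Adding register $c$ multiplies the potential by $1+O(\nu_c^2)$. The first-order term vanishes because $\Pi_c\varphi_c=0$ and the new term of $Y$ has mean zero. So for a suitable constant $a'$, the potential times $\exp(-a'\sum_c\nu_c^2)$ is a supermartingale. It equals $1$ before any register is added. By (2), the expected potential is always $O(1)$.

Define
$$\Theta=\sum_{i=0}^m\big(e^{\lambda(X_i-\mu_i)}+e^{-\lambda(X_i-\mu_i)}\big).$$
Fix a call. Let $\Phi$ be $e$ times the sum of all $2(m+1)$ potentials at its start. Then $\mathbb E\Phi=O(m)$, and (5) gives $\langle\psi_t,\Theta\psi_t\rangle\le\Phi$ for all $t$.

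Let $\theta$ be the time of the timer's $5\Lambda$-th ring. It is independent of $\Phi$, with $\mathbb E\theta=5\Lambda$ and $\mathbb Ee^{-\theta/4}=(4/5)^{5\Lambda}\le e^{-\Lambda}$. We also use $\lambda\tau/16\ge\Lambda$.

*Wrong index.* Suppose that $j=j_v\notin V_{\tau/2}$. Lemma 4 gives $\mu_j\le5\tau/8$. Splitting the spectrum of $X_j$ at $\mu_j+\tau/16$ yields
$$L_v^2\preceq e^{-\Lambda}\big(I+e^{\lambda(X_j-\mu_j)}\big)\preceq2e^{-\Lambda}\Theta .$$
So some such position clicks with conditional probability at most $2s_\tau\theta e^{-\Lambda}\Phi$.

*Wrong $\bot$.* Suppose that $j=j_v\in V_\tau$. Then $\mu_j\ge7\tau/8$. Splitting the spectrum at $\mu_j-\tau/16$ yields $Z\succeq L_v^2\succeq\frac14(I-e^{-\Lambda}\Theta)$. Therefore
$$\frac d{dt}\|\psi_t\|^2\le-\tfrac14\|\psi_t\|^2+\tfrac14e^{-\Lambda}\Phi,$$
and the conditional probability of $\bot$ is at most $e^{-\theta/4}+e^{-\Lambda}\Phi$.

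Each call thus fails with probability $O(s_\tau m\Lambda e^{-\Lambda})$. There are at most $\Lambda^2T$ calls, and a union bound finishes the proof for large $C_0$. ∎

### Implementation

We use three published tools. In each, error $\zeta$ costs only a factor polylogarithmic in $1/\zeta$.

- **Gibbs states** (van Apeldoorn and Gilyén 2019a). Given a block-encoding of $H/K$, with $H$ Hermitian and $K\ge1$, the state $\rho(H)$ can be prepared with $\tilde O(K\sqrt n)$ uses of it.
- **Polynomial transformations** (Gilyén et al. 2019). A real polynomial of degree $d$, bounded by $1/2$ on $[-1,1]$, can be applied to a block-encoded Hermitian matrix with $O(d)$ uses. If it is even, it can be applied to $\sqrt{J^\dagger J}$ for any block-encoded $J$.
- **Polar isometries** (Gilyén et al. 2019). If $J$ is block-encoded and $J^\dagger J\succeq a^2I$, then $J(J^\dagger J)^{-1/2}$ can be applied with $\tilde O(1/a)$ uses.

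By Bernstein's theorem, a function that is analytic and $O(1)$ on a strip $|\operatorname{Im}x|\le a\le1$ has polynomial approximations of degree $\tilde O(1/a)$ on $[-1,1]$.

**Lemma 7.** *A call on a list of length $s$, including its effect on the registers, can be implemented to any inverse polynomial error with $\tilde O(\sqrt s/\tau)$ queries.*

*Proof.* Selecting a register in superposition block-encodes $X_j/W$ with one query, coherently in $j$. Since $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$, we can block-encode $L_v/4$ with $\tilde O(1/\tau)$ queries.

Represent the timer by $L_0=I$. Let $J=\sum_{v=0}^s|v\rangle\otimes L_v$ and $Z_+=J^\dagger J=I+Z$. A uniform superposition over $v$ block-encodes $J/(4\sqrt{s+1})$ at the same cost.

The search consists of at most $5\Lambda$ segments, each ending in a click or a ring. A segment has Kraus density
$$Je^{-tZ_+/2}=\big(JZ_+^{-1/2}\big)\big(Z_+^{1/2}e^{-tZ_+/2}\big),$$
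after which $v$ is measured and $t$ is discarded. The left factor is a polar isometry. Since $Z_+\succeq I$, it takes $\tilde O(\sqrt s)$ uses of the block-encoding.

The right factor draws an exponential variable $t$ of rate $Z_+$. The binary digits of an exponential variable of rate $z$ are independent, and the digit of weight $b$ equals one with probability $\sigma(-bz)$. Here $1\le z\le s+1$. To error $O(\zeta)$, we may therefore treat the digits of weight below $\zeta/(s+1)$ as uniform and those above $4\ln(1/\zeta)$ as zero.

Each of the logarithmically many remaining digits is a measurement with Kraus operators $\sigma(\pm bZ_+)^{1/2}$. The functions $\sigma(\pm z^2)$ are analytic, zero-free and bounded by $2$ on $|\operatorname{Im}z|\le1/4$, so their square roots are analytic and bounded there. The two Kraus operators can thus be block-encoded, up to a common constant factor, with $\tilde O(\sqrt s)$ uses. Stacking them and taking the polar isometry performs the measurement. ∎

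**Proof of Theorem 1.** For the exact process, Lemmas 3 and 6 bound the failure probability by $2\delta/3$. To apply Lemma 3, couple the run with one in which incorrect answers are replaced by correct ones. Implementing every operation to a sufficiently small inverse polynomial error adds at most $\delta/3$.

By Lemma 7, the searches cost
$$\tilde O\Big(T\sum_\tau\frac{\sqrt{s_\tau}}\tau\Big)=\tilde O\Big(\frac{\sqrt{NT}}\varepsilon\Big)=\tilde O(\sqrt m\,\varepsilon^{-2}+\varepsilon^{-3}).$$
There are $\lceil\eta T\rceil=\tilde O(1/\varepsilon)$ phases, so Lemma 4 gives $\tilde O(\varepsilon^{-3})$ Gibbs states in total. Each Hamiltonian is a combination of the $A_j$ whose coefficients have absolute sum at most $\eta k+1=\tilde O(1/\varepsilon)$. Each state therefore costs $\tilde O(\sqrt n/\varepsilon)$ queries. ∎

### The lower bound

**Proof of Theorem 2.** We follow the adversary method of Ambainis (2002). Let $g=\lceil1/(32\varepsilon^2)\rceil\le1/(16\varepsilon^2)$ and $\ell=\lfloor m/g\rfloor\ge16$. For $x\in[\ell]^g$, define $g$ groups of $\ell$ constraints by
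$$A_{a,p}=\tfrac12\big(|0\rangle\langle a|+|a\rangle\langle0|\big)+4\varepsilon\,\mathbf 1[p=x_a]\,I .$$
Any remaining constraints are zero. Encode each matrix $A$ by
$$\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}.$$
All the matrices $A$ have norm at most $3/4$, so adding $4\varepsilon I$ to one of them changes its encoding by $O(\varepsilon)$.

*A valid answer reveals much of $x$.* Given $y$, let $y_a=\sum_py_{a,p}$. Let $q_a=y_{a,x_a}/y_a$, with $q_a=0$ if $y_a=0$. Then
$$\lambda_{\min}\Big(\sum_{a,p}y_{a,p}A_{a,p}\Big)=4\varepsilon\sum_aq_ay_a-\frac12\Big(\sum_ay_a^2\Big)^{1/2}.$$
For $y$ uniform on the pairs $(a,x_a)$, this equals $4\varepsilon-1/(2\sqrt g)>\varepsilon$. So no answer of type (P) exists.

For an answer of type (D) the expression is positive, and Cauchy–Schwarz gives
$$\sum_aq_a\ge\sum_aq_a^2>\frac1{64\varepsilon^2}\ge\frac g4 .$$
Guess that $x_a=p$ with probability $y_{a,p}/y_a$. Averaged over $a$ and the algorithm's randomness, this guess is right with probability at least $1/6$.

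Consider all ordered pairs $(x,x')$ that differ in exactly one coordinate $a$. On input $x'$, the guess equals $x_a$ with average probability at most $1/(\ell-1)\le1/15$. The final states on $x$ and $x'$ therefore have average trace distance at least $1/10$. So their average absolute inner product, which starts at $1$, ends at most $\sqrt{0.99}$.

*Each query makes little progress.* Let $\alpha_{x,j}$ be the norm of the component that queries constraint $j$ on input $x$. One query changes the inner product of a pair by at most
$$O(\varepsilon)\big(\alpha_{x,(a,x_a)}\,\alpha_{x',(a,x_a)}+\alpha_{x,(a,x'_a)}\,\alpha_{x',(a,x'_a)}\big).$$
Summing over all pairs,
$$\sum\alpha_{x,(a,x_a)}^2\le(\ell-1)\ell^g,\qquad \sum\alpha_{x',(a,x_a)}^2\le\ell^g,$$
and the second product is handled symmetrically. There are $g(\ell-1)\ell^g$ pairs. By Cauchy–Schwarz, one query changes the average by $O(\varepsilon/(g\sqrt\ell))$. Hence $\Omega(g\sqrt\ell/\varepsilon)=\Omega(\sqrt m\,\varepsilon^{-2})$ queries are needed. ∎
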